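# Shape-adaptive pruning for bipartite ranking

Claude

*Autonomous unpublished manuscript*

### The statistical price of a ranking tree

**Abstract** Ranking trees are usually grown and pruned on the same sample. For this setting, Clémençon, Depecker and Vayatis (2011) proved an oracle inequality for the AUC with a remainder of order $\sqrt{K\kappa\log(nq)/n}$, where $K$ is the number of leaves, $\kappa$ the number of perpendicular cuts per split and $q$ the dimension. We show that the number of leaves can overstate the complexity of a ranking tree exponentially. We introduce a penalty that charges each node its mass times, roughly, the square root of the mass of its lighter child. It is optimized in one bottom-up pass and yields a distribution-free oracle inequality with leading constant one. The factor $K$ is replaced by the mean depth in general, and by a constant for balanced trees. We then prove minimax lower bounds for each tree shape separately. They match the upper bound up to a universal constant in high dimension, and up to a logarithmic factor independent of $n$ whenever $q\ge3$ and $\kappa\ge5$.

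**Keywords** Ranking trees · AUC · TreeRank · Pruning · Oracle inequality · Minimax lower bound

## 1 Introduction

In *bipartite ranking*, a sample of $n$ observations with binary labels is used to build a scoring function that places positive instances above negative ones. Performance is commonly measured by the area under the ROC curve (AUC). The TreeRank algorithm of Clémençon and Vayatis (2009) builds such a function as an oriented binary tree whose leaves are read from left to right. As with CART (Breiman et al. 1984), a large *master tree* is grown first and then pruned.

Clémençon, Depecker and Vayatis (2011, Proposition 6) analyzed this pruning stage. Suppose that the features lie in $\mathbb R^q$ and each split uses at most $\kappa$ perpendicular cuts. Suppose also that the proportion of positives lies in a known interval $[\underline p,\bar p]$. Their pruned tree is then as good as the best subtree with $K$ leaves, up to a remainder of order

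$$\frac1{\underline p(1-\bar p)}\sqrt{\frac{K\kappa\log(nq)}{n}}.\tag{1}$$

To our knowledge, this is still the best stated guarantee for pruning a ranking tree. General deviation bounds for the AUC (Agarwal et al. 2005; Clémençon et al. 2008, 2021), and penalties derived from such bounds (Clémençon and Depecker 2013), assign a single complexity to a whole class of scoring functions. Faster rates in $n$ are known under noise conditions (Clémençon et al. 2008; Clémençon and Robbiano 2011), which we do not impose.

For classification trees, the recent oracle inequalities of Xu et al. (2026) are also governed by the number of leaves. Closer to our approach, Golea et al. (1997), Mansour and McAllester (2000) and Scott and Nowak (2006) obtained bounds that depend on the masses of the cells. We borrow from this line of work the idea of an additive, mass-dependent penalty. Their bounds gain when the tree is very unbalanced.

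For ranking, the balanced trees turn out to be the cheap ones. A split affects only the pairs whose two members both lie in the cell being split, so its statistical cost is discounted by the mass of that cell. Let $w_v$ be the mass of an internal node $v$ and $b_v$ that of its lighter child. We show that $\sqrt K$ in (1) should be replaced by

$$\Phi=\sum_v w_v\sqrt{b_v}.$$

This quantity never exceeds the square root of the depth. For a complete tree with equal leaves it is below $1+\sqrt2$, whatever the size of the tree. One pruning rule achieves this price for all shapes at once, and we prove that the price is necessary shape by shape.

Section 2 sets out the notation. Section 3 describes the penalty and states the oracle inequality, and Sect. 4 gives the lower bounds. All proofs are in Appendix A.

## 2 Background and preliminaries

### 2.1 The bipartite setup

Let $(X_i,Y_i)_{i\le n}$ be independent copies of a pair $(X,Y)\in\mathcal X\times\{-1,+1\}$, with $p=\mathbb P\{Y=+1\}\in(0,1)$. The laws of $X$ given $Y=+1$ and $Y=-1$ are $G$ and $H$. Their empirical versions $\widehat G$ and $\widehat H$ are based on $n_+$ and $n_-$ points. We set

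$$N=\min(n_+,n_-),\qquad m=\tfrac12(G+H),\qquad \widehat m=\tfrac12(\widehat G+\widehat H).$$

Except in Corollary 1, all statements are conditional on the labels. The letter $c$ denotes a positive universal constant that may change from line to line. Suprema are assumed to be measurable.

For $s:\mathcal X\to\mathbb R$, let $\psi_s(x,x')=\mathbb I\{s(x)>s(x')\}+\frac12\mathbb I\{s(x)=s(x')\}$ and

$$\mathrm{AUC}(s)=\iint\psi_s(x,x')\,G(dx)\,H(dx').$$

The maximum over $s$ is $\mathrm{AUC}^*$. Substituting $(\widehat G,\widehat H)$ for $(G,H)$ gives $\widehat{\mathrm{AUC}}(s)$.

### 2.2 Ranking trees

Fix a class $\mathcal C$ of measurable subsets of $\mathcal X$, closed under complements.

**Definition 1** (RANKING TREE) A ranking tree $T$ is a finite binary tree in which each internal node $v$ has a left child $v_L$, a right child $v_R$ and a set $B_v\in\mathcal C$. Its cells are $C_{\rm root}=\mathcal X$, $C_{v_L}=C_v\cap B_v$ and $C_{v_R}=C_v\setminus B_v$. We identify $T$ with a scoring function that is constant on each leaf and strictly decreasing from left to right.

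We write $I(T)$ for the set of internal nodes, and $u\prec v$ when $u$ is a strict ancestor of $v$. A *subtree* $T'\subseteq T$ is obtained by turning some internal nodes into leaves. Sorting pairs by the node that separates them gives the decomposition behind TreeRank:

$$\mathrm{AUC}(T)=\frac12+\frac12\sum_{v\in I(T)}\Lambda_v,\qquad \Lambda_v=G(C_{v_L})H(C_{v_R})-G(C_{v_R})H(C_{v_L}).\tag{2}$$

The same identity holds for $\widehat{\mathrm{AUC}}$, with empirical gains $\widehat\Lambda_v$.

### 2.3 Classes of splits

We assume that there are constants $V\ge1$ and $A\ge e$ with the following property.

**(E)** For every finitely supported probability $Q$ and every $z\in(0,1]$, the class $\mathcal C$ has a $z$-cover of size at most $(A/z)^V$ for the distance $Q(B\Delta B')$.

A class of VC dimension $V$ has covers of size at most $e(V+1)(2e/z)^V$ (Haussler 1995), so it satisfies (E) with $A=4e^2$.

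Our main example is the rule $\mathbf O_1$ of Clémençon et al. (2011). There $\mathcal X=\mathbb R^q$, and $\mathcal C$ consists of the unions of leaves of axis-parallel decision trees with at most $\kappa$ cuts.

**Lemma 1** *The class $\mathbf O_1$ satisfies* (E) *with $V=\kappa$ and $A=16q\kappa$.*

## 3 Pruning by shape

### 3.1 A node-by-node penalty

Assume that $N\ge V$. For $z\in[0,1]$ and $t\ge0$, define

$$\phi(z)=\sqrt{\frac{zV\log(A/z)}N},\qquad \rho=\frac VN\log\frac{AN}V,\qquad \varepsilon_t=\sqrt{\frac{V\log A+t}N},$$

with $\phi(0)=0$. Let $\widehat a_v=\min\{\widehat m(C_{v_L}),\widehat m(C_{v_R})\}$. The penalty is

$$\widehat{\mathrm{pen}}(T)=\sum_{v\in I(T)}\widehat m(C_v)\,\{\phi(\widehat a_v)+\rho\}.\tag{3}$$

Replacing $\widehat m$ by $m$ defines $a_v$ and $\mathrm{pen}(T)$.

**Proposition 1** (UNIFORM DEVIATIONS) *There is a universal constant $c_0$ such that, for every $(G,H)$ and $t>0$, the following statements hold with probability at least $1-2e^{-t}$.*

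(i) *Every ranking tree $T$, of any size, satisfies*
$$|\widehat{\mathrm{AUC}}(T)-\mathrm{AUC}(T)|\le c_0\big(\min\{\widehat{\mathrm{pen}}(T),\mathrm{pen}(T)\}+\varepsilon_t\big).$$

(ii) *Every ranking tree whose leaves all have $m$-mass at least $\rho$ satisfies $\widehat{\mathrm{pen}}(T)\le c\,(\mathrm{pen}(T)+\varepsilon_t)$.*

### 3.2 Penalized AUC maximization

Let $\mathbb T$ be a nonempty family of ranking trees, which may depend on the sample in any way. We select

$$\widetilde T\in\arg\max_{T\in\mathbb T}\big\{\widehat{\mathrm{AUC}}(T)-c_0\,\widehat{\mathrm{pen}}(T)\big\}.\tag{4}$$

The maximum exists even when $\mathbb T$ is infinite. Indeed, each internal node that contains data adds at least $\rho/(2n)$ to (3), so the criterion takes finitely many values above any given level. If $N<V$, we let $\widetilde T$ be any element of $\mathbb T$.

Pruning is the case where $\mathbb T$ consists of the subtrees of a master tree $\mathcal T_n$. Both (2) and (3) are sums over nodes, so (4) is then solved in time linear in the size of $\mathcal T_n$.

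> **SHAPE-ADAPTIVE PRUNING**
>
> 1. (INPUT) A master tree and the class counts in its cells. Set $W(\ell)=0$ at each leaf $\ell$.
> 2. (UPWARD PASS) At each internal node, children first, set
> $$W(v)=\max\Big\{0,\ \tfrac12\widehat\Lambda_v-c_0\,\widehat m(C_v)\{\phi(\widehat a_v)+\rho\}+W(v_L)+W(v_R)\Big\}.$$
> 3. (OUTPUT) Cut each path from the root at its first node with $W(v)=0$.

**Theorem 1** (ORACLE INEQUALITY) *For every $(G,H)$ and $t>0$, with probability at least $1-2e^{-t}$,*

$$\mathrm{AUC}^*-\mathrm{AUC}(\widetilde T)\le\inf_{T\in\mathbb T}\Big\{\mathrm{AUC}^*-\mathrm{AUC}(T)+2c_0\,\widehat{\mathrm{pen}}(T)\Big\}+2c_0\,\varepsilon_t.\tag{5}$$

### 3.3 The roles of depth and balance

The sum $\bar D(T)=\sum_{v\in I(T)}\widehat m(C_v)$ is the mean depth of the leaf reached by a point drawn from $\widehat m$. A tree with $K$ leaves and depth $D$ has $\bar D(T)\le D\le K-1$.

**Proposition 2** (SIZE OF THE PENALTY)

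(i) *If $d\ge\max\{1,\bar D(T)\}$ and $dV\log(Ad)\le N$, then*
$$\widehat{\mathrm{pen}}(T)\le4\sqrt{\frac{dV\log(Ad)}N}.$$

(ii) *If $\gamma\in(0,1/2]$ and $\widehat a_v\ge\gamma\,\widehat m(C_v)$ for all $v\in I(T)$, then*
$$\widehat{\mathrm{pen}}(T)\le9\sqrt{\frac{V\log(A/\gamma)}{\gamma N}}+\frac{\rho\log(2n)}\gamma.$$

By (ii), a balanced tree of any size costs, to first order, a constant multiple of a single split. Part (i) gives the following direct improvement of (1).

**Corollary 1** (DEPTH IN PLACE OF SIZE) *Let $\mathcal T_n$ be grown by any procedure with splits in $\mathbf O_1$, and pruned by* (4). *With expectations taken over the whole sample,*

$$\mathrm{AUC}^*-\mathbb E\,\mathrm{AUC}(\widetilde T)\le\inf_{d\ge1}\Bigg\{c\sqrt{\frac{d\kappa\log(16q\kappa d)}{np(1-p)}}+\mathrm{AUC}^*-\mathbb E\max_{T\subseteq\mathcal T_n:\ \bar D(T)\le d}\mathrm{AUC}(T)\Bigg\}.$$

Taking $d=K$ recovers (1) up to a constant. For a complete subtree one may take $d=\log_2K$. In addition, the factor $\log n$ has disappeared, the class proportions appear under the square root, and no bounds on $p$ need to be known.

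In particular, fix $p$ and $q$, and suppose that some subtrees of depth at most $D_n$ have expected AUC tending to $\mathrm{AUC}^*$. Then pruning is consistent as soon as $\kappa D_n=o(n/\log n)$. Clémençon et al. (2011, Corollary 1) require this with the expected number of leaves in place of $D_n$.

*Remark 1* (ON VC-MAJOR BOUNDS) The level sets of a tree of depth $D$ are decision lists of length $D$. A bound in terms of the maximal depth could therefore also be extracted from general results on VC-major classes. Such a bound would reflect neither the mean depth nor the balance.

*Remark 2* (DYADIC SPLITS) Clémençon et al. (2011) also treat a rule $\mathbf O_2$, whose cells are unions of $M$ fixed cubes. Their proof gives a remainder of order $\sqrt{(M\log K+K)/n}$. No dependence on $K$ is needed there either, for an elementary reason. The deviation $|\widehat{\mathrm{AUC}}-\mathrm{AUC}|$ is at most the sum of the total variation distances, on the cubes, from $\widehat G$ to $G$ and from $\widehat H$ to $H$. Each has mean at most $\frac12\sqrt{M/N}$. The unpenalized maximizer thus has expected regret at most $2\sqrt{M/N}$.

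## 4 Optimality—the price of a shape

In this section the splits belong to $\mathbf O_1$, so that $\rho=\kappa\log(16qN)/N$.

**Definition 2** (SHAPE) A shape $\tau$ is an oriented binary tree with $K\ge2$ leaves and positive weights satisfying $w_{\rm root}=1$ and $w_v=w_{v_L}+w_{v_R}$. We set

$$b_v=\min(w_{v_L},w_{v_R}),\qquad\Phi(\tau)=\sum_{v\in I(\tau)}w_v\sqrt{b_v},$$

and write $w_{\min}$ for the smallest leaf weight. A ranking tree *has shape $\tau$ under $(G,H)$* if it has the same underlying tree and $G(C_v),H(C_v)\in[w_v/2,2w_v]$ for every node $v$.

A *pruning rule* $\Pi$ maps a sample and a master tree to a subtree. The minimax regret of pruning is

$$R_{\rm prune}(\tau)=\inf_\Pi\ \sup\ \mathbb E\Big[\max_{T\subseteq\mathcal T_n}\mathrm{AUC}(T)-\mathrm{AUC}(\Pi)\Big].$$

Here the supremum runs over all $(G,H)$ and all growing procedures, possibly randomized, whose output $\mathcal T_n$ has shape $\tau$ under $(G,H)$. We also consider arbitrary learning algorithms $\widehat s$, which need not return trees:

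$$R_{\rm learn}(\tau)=\inf_{\widehat s}\ \sup_{(G,H)}\ \sup_{T\text{ of shape }\tau}\big\{\mathrm{AUC}(T)-\mathbb E\,\mathrm{AUC}(\widehat s)\big\}.$$

Both $\Pi$ and $\widehat s$ may depend on $\tau$.

**Theorem 2** (MINIMAX REGRET FOR EACH SHAPE) *Let $\tau$ be any shape whose leaf weights lie in $[2\rho,1/2]$.*

(i) *Both regrets are at most $c\,\Phi(\tau)\sqrt{\kappa\log(q\kappa K)/N}$. The rule* (4) *attains this bound without knowing $\tau$. For pruning, $\mathbb T$ consists of the subtrees of $\mathcal T_n$; for learning, it consists of all ranking trees.*

(ii) *There is a universal constant $c_*$ such that, if $q\ge c_*(K\kappa)^3$, then, up to universal constants,*
$$R_{\rm prune}(\tau)\asymp R_{\rm learn}(\tau)\asymp\Phi(\tau)\sqrt{\frac{\kappa\log q}N}.$$

(iii) *For all $q\ge3$ and $\kappa\ge5$,*
$$R_{\rm prune}(\tau)\ge c\,\Phi(\tau)\sqrt{\frac{\kappa}{N\log(1/w_{\min})}}.$$

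Two shapes with $K$ equal leaves show the range of the result. The complete tree has $\Phi=\sum_{j=1}^{\log_2K}2^{-j/2}<1+\sqrt2$. The comb, which detaches one leaf at each level, has $\Phi=K^{-3/2}\sum_{j=2}^Kj\asymp\sqrt K$. No remainder that depends on the tree only through $K$ can be sharp for both. The comb also shows that the factor $\sqrt d$ in Corollary 1 is necessary.

*Remark 3* (SCOPE OF THE LOWER BOUNDS) Like Theorem 1 and the proof of (1), the definition of $R_{\rm prune}$ places no restriction on how the master tree is grown. The lower bounds do not exclude better guarantees for one specific growing algorithm, for pruning on fresh data, or under noise conditions.

## 5 Conclusion

The distribution-free cost of a ranking tree is governed by $\Phi$, whose square is at most the depth and is bounded for balanced trees. An additive penalty adapts to this cost and is optimized in linear time. Our numerical constants are large and have not been optimized, so in practice the multiplier of (3) would have to be calibrated, for instance by cross-validation. In low dimension, a logarithmic gap remains between parts (i) and (iii) of Theorem 2.

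## Appendix A: Proofs

We use the following facts throughout. On $[0,1]$, the function $\phi$ is nondecreasing and concave, hence subadditive, and $\phi(z)/\sqrt z$ is nonincreasing. We have $\phi(z)\le\sqrt{z\rho}$ for $z\ge V/N$, and $\phi(z)\le\rho$ for $z\le V/N$. Hence

$$\beta\,\phi(z)\le z+\beta^2\rho\qquad\text{for all }\beta\ge1.\tag{6}$$

Next, any nonnegative additive weights on a tree satisfy $w_u^2-w_{u_L}^2-w_{u_R}^2=2w_{u_L}w_{u_R}\ge w_ub_u$. Telescoping gives

$$\sum_{u\succeq v,\ u\text{ internal}}w_ub_u\le w_v^2.\tag{7}$$

By the Cauchy–Schwarz inequality, (7) shows that $\Phi^2\le\sum_{u\text{ internal}}w_u$, which is at most the depth.

### A.1 Proof of Lemma 1

The cuts along one coordinate form a chain under inclusion. Grouping them by the integer part of $\kappa Q(\cdot)/z$ gives a $(z/\kappa)$-cover with at most $2\kappa/z$ elements. Replacing each of the $\kappa$ cuts by its representative changes a set of $\mathcal C$ on $Q$-mass at most $z$.

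By adding redundant cuts, we may assume that there are exactly $\kappa$ of them. There are at most $4^{\kappa-1}$ binary trees with $\kappa$ internal nodes, and $2^{\kappa+1}$ choices of leaves. The cover therefore has size at most $8^\kappa(2q\kappa/z)^\kappa$. □

### A.2 Proof of Proposition 1

We first control the cells that branch off a single path. A *list* is a finite sequence $B_1,\dots,B_d\in\mathcal C$, and its cells are $S_j=B_j\setminus\bigcup_{i<j}B_i$.

The argument uses the standard tools of symmetrization, chaining and bounded differences (see Boucheron et al. 2013). The last of these reads as follows. If $Z$ is a function of independent variables, and changing the $i$th one changes $Z$ by at most $\delta_i$, then $\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le\theta^2\sum_i\delta_i^2/8$ for all real $\theta$.

**Lemma 2** *Let $\widehat P$ be the empirical measure of $n_0\ge N$ independent points with law $P$, and let $c_1=2\cdot112^2$. With probability at least $1-e^{-t}$, every list satisfies*

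$$\sum_j|\widehat P(S_j)-P(S_j)|\le c_1\Big(\varepsilon_t+\sum_j\big\{\phi\big(P(S_j)\wedge\widehat P(S_j)\big)+\rho\big\}\Big).$$

*Proof* Attach signs $\sigma_j\in\{-1,1\}$ to the items of a list, and let $f=\sum_j\sigma_j\mathbb I_{S_j}$. Denote the sample by $(X_i)$. Take an independent copy $(X_i')$ with empirical measure $\widehat P'$, and set $Q=(\widehat P+\widehat P')/2$. With independent Rademacher variables $\epsilon_i$, define

$$R(g)=\frac1{n_0}\sum_i\epsilon_i\{g(X_i)-g(X_i')\}.$$

*Step 1: chaining.* Condition on both samples. For $k\ge0$, let $z_k=4^{-k}$ and $h_k=V\log(A/z_k)$, and fix a $z_k$-cover of $\mathcal C$ for $Q$ of size at most $e^{h_k}$.

Given a signed list, delete the items with $Q(S_j)\le z_k$, and replace each remaining $B_j$ by a nearest element $B_j'$ of the cover. Let $f_k$ be the function of the new signed list and $d_k$ its length. The functions $f_k$ and $f$ agree outside the deleted cells $S_j$ and the sets $B_j\Delta B_j'$ of the retained items. With $E_k=\sum_j\min\{Q(S_j),z_k\}$, we therefore have

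$$Q(f_k\ne f)\le E_k,\qquad d_k\le E_k/z_k.$$

Note that $f_0=0$, and that $f_k=f$ on both samples for large $k$. The increment $g_k=f_k-f_{k-1}$ vanishes if $d_k=0$. It satisfies $Q(g_k^2)\le4(E_k+E_{k-1})\le20E_k$.

An item retained at level $k-1$ is also retained at level $k$. Thus $g_k$ is determined by giving, for each item retained at level $k$, its sign, its representative at level $k$, and either its representative at level $k-1$ or its deletion. When $d_k=r$, this leaves at most $\{2e^{h_k}(e^{h_{k-1}}+1)\}^r\le e^{2rh_k}$ possibilities.

By Hoeffding's inequality, each possibility $g$ violates $R(g)\le\sqrt{24rh_kQ(g^2)/n_0}$ with probability at most $e^{-3rh_k}$. The total probability of a violation is at most $\sum_{k,r\ge1}e^{-rh_k}\le1/2$. When there is none, every signed list satisfies

$$R(f)\le\sqrt{480}\sum_{k\ge1}E_k\,\frac{\phi(z_k)}{z_k}.$$

For $z\in(0,1]$, separating the indices with $z_k\ge z$ from the others gives

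$$\sum_{k\ge1}\min(z,z_k)\frac{\phi(z_k)}{z_k}\le\phi(z)\Big\{\sum_{k:\,z_k\ge z}\sqrt{z/z_k}+\sum_{i\ge0}2^{-i}\sqrt{1+i\log4}\Big\}\le5.1\,\phi(z).$$

Let $Z=\sup\{R(f)-112\sum_j\phi(Q(S_j))\}$, the supremum being over all signed lists. We have shown that $Z\le0$ with conditional probability at least $1/2$.

*Step 2: concentration.* Changing one $\epsilon_i$ changes $Z$ by at most $4/n_0$. Bounded differences, applied to the lower tail, shows that the conditional mean of $Z$ is at most $\sqrt{8\log2/n_0}$. Applied once more, it gives

$$\mathbb Ee^{\theta Z}\le\exp\big(\theta\sqrt{8\log2/n_0}+2\theta^2/n_0\big),\qquad\theta>0.$$

Now let

$$Z'=\sup\Big\{(\widehat P-P)f-112\sum_j\phi\big(\tfrac12(\widehat P+P)(S_j)\big)\Big\}.$$

Since $\phi$ is concave, $Z'$ is at most the expectation, over the second sample, of $\sup\{(\widehat P-\widehat P')f-112\sum_j\phi(Q(S_j))\}$. This last supremum has the law of $Z$, because exchanging $X_i$ and $X'_i$ leaves $Q$ unchanged. By Jensen's inequality, $\mathbb Ee^{\theta Z'}\le\mathbb Ee^{\theta Z}$. Chernoff's bound then gives $Z'\le4\sqrt{(1+t)/n_0}\le4\varepsilon_t$ with probability at least $1-e^{-t}$.

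*Step 3: conclusion.* Let $\delta_j=|\widehat P(S_j)-P(S_j)|$ and $y_j=P(S_j)\wedge\widehat P(S_j)$. Choose the signs so that $(\widehat P-P)f=\sum_j\delta_j$. Subadditivity and (6) give

$$\sum_j\delta_j\le4\varepsilon_t+112\sum_j\phi(y_j+\delta_j/2)\le4\varepsilon_t+\sum_j\big\{112\,\phi(y_j)+\delta_j/2+112^2\rho\big\}.$$

Rearranging proves the lemma. □

We now work on the event where Lemma 2 holds for both $G$ and $H$. The rest of the proof is deterministic. Fix a tree $T$ and a measure $\nu\in\{m,\widehat m\}$. Write $a_u^\nu$ and $\mathrm{pen}_\nu$ for the corresponding lighter masses and penalty.

*Errors along a path.* Let $v$ be a node with strict ancestors $u_1\prec\dots\prec u_d$. Let $S_j$ be the cell of the child of $u_j$ that is off the path to $v$. As $\mathcal C$ is closed under complements, the $S_j$ are the cells of a list. They partition $\mathcal X\setminus C_v$. Set

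$$\Delta(v)=\sum_j\big\{|(\widehat G-G)(S_j)|+|(\widehat H-H)(S_j)|\big\}.$$

Then $|(\widehat m-m)(C_v)|\le\Delta(v)/2$. We claim that

$$\sum_j\phi(\nu(S_j))\le\phi(1)+\sum_j\phi(a^\nu_{u_j}).\tag{8}$$

Call $j$ heavy if $\nu(S_j)>a^\nu_{u_j}$. The other indices contribute equally to both sides. The first heavy index contributes at most $\phi(1)$ to the left side. If $j<j'$ are consecutive heavy indices, then $S_{j'}$ lies in the lighter child of $u_j$, so $\nu(S_{j'})\le a^\nu_{u_j}$. This proves (8).

Let $c_2=4c_1$. Lemma 2, the concavity of $\phi$, (8) and $\phi(1)\le\varepsilon_t$ give

$$\Delta(v)\le e_\nu(v):=c_2\Big(\varepsilon_t+\sum_{u\prec v}\{\phi(a_u^\nu)+\rho\}\Big).$$

*A stopping argument.* These errors must be integrated against both $m$ and $\widehat m$, while the result may involve only $\nu$. We therefore stop each path where the two measures may cease to be comparable. Define

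$$e_\nu^*(x)=\min_{v:\,x\in C_v}\big\{e_\nu(v)+\nu(C_v)\,\mathbb I\{v\in I(T)\}\big\}.$$

Call $u$ active if it is internal and $e_\nu(u)<\nu(C_u)$. An active node satisfies $(m+\widehat m)(C_u)\le3\nu(C_u)$. If $v$ is the first non-active node on the path of $x$, then

$$e^*_\nu(x)\le2e_\nu(v)\le2c_2\Big(\varepsilon_t+\sum_{u\text{ active}}\mathbb I\{x\in C_u\}\{\phi(a^\nu_u)+\rho\}\Big).$$

Integrating, we obtain

$$\int e_\nu^*\,d(m+\widehat m)\le6c_2\{\varepsilon_t+\mathrm{pen}_\nu(T)\}.\tag{9}$$

*Proof of* (i). Let $F_1(x)=\int\psi_T(\cdot,x)\,d(\widehat G-G)$ and $F_2(x)=\int\psi_T(x,\cdot)\,d(\widehat H-H)$. Then

$$\widehat{\mathrm{AUC}}(T)-\mathrm{AUC}(T)=\int F_1\,d\widehat H+\int F_2\,dG.$$

Let $x\in C_v$. The functions $\psi_T(\cdot,x)-\frac12$ and $\psi_T(x,\cdot)-\frac12$ are bounded by $\frac12$ and constant on each $S_j$. They vanish on $C_v$ if $v$ is a leaf. Hence

$$\begin{aligned}|F_1(x)|+|F_2(x)|&\le\tfrac12\Delta(v)+(m+\widehat m)(C_v)\,\mathbb I\{v\in I(T)\}\\&\le\Delta(v)+2\nu(C_v)\,\mathbb I\{v\in I(T)\}.\end{aligned}$$

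Minimizing over $v$ gives $|F_1|+|F_2|\le2e^*_\nu$. Since $\widehat H\le2\widehat m$ and $G\le2m$, inequality (9) proves (i) with $c_0=24c_2$.

*Proof of* (ii). Here $a_u\ge\rho\ge V/N$, so $\phi(a_u)+\rho\le2a_u$. Let $x$ lie in the leaf $\ell$, and let $v\prec\ell$. The cells that branch off the path from $v$ to $\ell$ are disjoint subsets of $C_v$, so $\sum_{v\preceq u\prec\ell}a_u\le m(C_v)$. Thus $e_m(\ell)\le e_m(v)+2c_2m(C_v)$, and therefore $e_m(\ell)\le2c_2e_m^*(x)$.

On the path to $\ell$ we have $\widehat a_{u_j}\le\widehat m(S_j)$. Subadditivity, (6) and (8) then give

$$\sum_{u\prec\ell}\{\phi(\widehat a_u)+\rho\}\le\sum_j\{\phi(m(S_j))+2\rho\}+\tfrac12\Delta(\ell)\le e_m(\ell)\le2c_2e^*_m(x).$$

The integral of the left side against $\widehat m(dx)$ is $\widehat{\mathrm{pen}}(T)$. Applying (9) completes the proof. □

### A.3 Proof of Theorem 1

On the event of Proposition 1, every $T\in\mathbb T$ satisfies

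$$\begin{aligned}\mathrm{AUC}(\widetilde T)&\ge\widehat{\mathrm{AUC}}(\widetilde T)-c_0\widehat{\mathrm{pen}}(\widetilde T)-c_0\varepsilon_t\\&\ge\widehat{\mathrm{AUC}}(T)-c_0\widehat{\mathrm{pen}}(T)-c_0\varepsilon_t\\&\ge\mathrm{AUC}(T)-2c_0\widehat{\mathrm{pen}}(T)-2c_0\varepsilon_t.\end{aligned}$$

That event concerns all ranking trees, so $\mathbb T$ may depend on the sample. □

### A.4 Proofs of Proposition 2 and Corollary 1

Write $\widehat m_v=\widehat m(C_v)$.

*Part* (i). Let $y=dV\log(Ad)/N\le1$. By (7), $\sum_v\widehat m_v\widehat a_v\le1$. Apply Jensen's inequality with weights $\widehat m_v/d$, placing the remaining weight at $0$. This gives $\sum_v\widehat m_v\phi(\widehat a_v)\le d\,\phi(1/d)=\sqrt y$. Moreover, $AN/V\le(Ad)^2/y$, so $d\rho\le2y+y\log(1/y)\le3\sqrt y$.

*Part* (ii). For $z\le1$ we have $1+\log(1/z)\le2z^{-1/2}$, and hence $\phi(\gamma z)\le\sqrt2\,z^{1/4}\phi(\gamma)$. Since $\phi(z)/z$ is nonincreasing,

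$$\widehat m_v\phi(\widehat a_v)\le\frac{\widehat a_v}{\gamma}\,\phi(\gamma\widehat m_v)\le\frac{\sqrt2\,\phi(\gamma)}\gamma\,\widehat a_v\widehat m_v^{1/4}.$$

We also have $(1-2^{-1/4})\,\widehat a_v\widehat m_v^{1/4}\le\widehat m_v^{5/4}-\widehat m_{v_L}^{5/4}-\widehat m_{v_R}^{5/4}$. The right side sums to at most $1$, which yields the first term of the bound.

A cell at depth $j$ has positive $\widehat m$-mass, lying between $1/(2n)$ and $(1-\gamma)^j$. Hence $\bar D(T)\le\log(2n)/\gamma$, which yields the second term.

*Corollary 1.* Fix $d$ and let $\beta=d\kappa\log(16q\kappa d)$. Given the labels, consider the expected regret of $\widetilde T$ against the best subtree with $\bar D\le d$. If $N\ge\beta$, it is at most $c\sqrt{\beta/N}$, by part (i) and integration of (5) over $t$. Otherwise it is at most $1$. In both cases it is at most $c\sqrt{\beta/(N+1)}$. We conclude by Jensen's inequality and

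$$\mathbb E\frac1{N+1}\le\mathbb E\frac1{n_++1}+\mathbb E\frac1{n_-+1}\le\frac1{np(1-p)}.\qquad\square$$

### A.5 Proof of Theorem 2(i)

The assumption $2\rho\le1/2$ implies $N\ge\kappa$. Since no leaf weight exceeds $1/2$,

$$\Phi(\tau)\ge\sum_vw_{v_L}w_{v_R}=\tfrac12\Big(1-\sum_\ell w_\ell^2\Big)\ge\tfrac14.\tag{10}$$

Let $T$ be a subtree of a tree of shape $\tau$. Its leaves have $m$-mass at least $\rho$, and $\rho\le a_v\le2b_v$. From $\log y\le\sqrt y$ we get $A/\rho\ge\sqrt{AN/V}$, and so $\rho\le\sqrt2\,\phi(\rho)\le\sqrt2\,\phi(a_v)$. Furthermore,

$$\phi(z)\le\phi(z\vee K^{-2})\le\Big(\sqrt z+\frac1K\Big)\sqrt{\frac{\kappa\log(16q\kappa K^2)}N}.$$

Summing over nodes and using (10), we obtain

$$\mathrm{pen}(T)+\varepsilon_0\le c\,\Phi(\tau)\sqrt{\kappa\log(q\kappa K)/N}.$$

On the event of Proposition 1, part (ii) of that proposition and (5) give $\mathrm{AUC}(T)-\mathrm{AUC}(\widetilde T)\le c\{\mathrm{pen}(T)+\varepsilon_t\}$ for all such $T\in\mathbb T$. It remains to integrate over $t$. □

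### A.6 Proof of Theorem 2(ii)

The upper bounds follow from (i). For the lower bounds we plant a tree that cannot be detected, using the second moment method (see Ingster and Suslina 2003).

Exchanging the classes and mirroring the trees preserves the AUC and $\Phi$. We may therefore assume, here and in A.7, that $n_+=N$. Let $\lambda=\sqrt{\kappa\log q/N}$, and note that $\lambda^2\le\rho\le b_v$.

*Step 1: perturbing the weights.* We define $y_v$ and $\theta_v$ from the root down. Set $y_{\rm root}=0$. For an internal node $v$ and each of its children $v'$, set

$$\theta_v=\frac\lambda{40}\,\mathbb I\{y_v\le1/4\},\qquad y_{v'}=y_v+\frac{\theta_v\sqrt{b_v}}{w_{v'}}.$$

Each increment is at most $1/40$, so $y_v\le1/2$ everywhere.

For $\sigma\in\{-1,0,1\}$, let $\pi_v^\sigma=(w_{v_L}+\sigma\theta_v\sqrt{b_v})/w_v$. Let $w_v^\sigma$ be the probability of reaching $v$ when one turns left at each node $u$ with probability $\pi_u^\sigma$. Each step from $u$ to a child $u'$ multiplies the ratio $w^\sigma/w$ by a factor within $y_{u'}-y_u$ of $1$. Hence $w_v^\sigma\in[w_v/2,2w_v]$, and $w_v^0=w_v$.

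Let $g_v=\theta_vw_v\sqrt{b_v}$ and $\Gamma=\sum_vg_v$. We claim that

$$\Gamma\ge\lambda\Phi(\tau)/44.\tag{11}$$

Let $F$ be the set of nodes at which $y$ first exceeds $1/4$. No node of $F$ is an ancestor of another. By (7) and $\lambda\le\sqrt{b_u}$,

$$\begin{aligned}\lambda\sum_{u:\,\theta_u=0}w_u\sqrt{b_u}&\le\sum_{v\in F}w_v^2\le4\sum_{v\in F}w_v^2y_v\\&=4\sum_u\theta_u\sqrt{b_u}\sum_{u'\in\{u_L,u_R\}}\frac1{w_{u'}}\sum_{v\in F,\,v\succeq u'}w_v^2\le4\Gamma.\end{aligned}$$

The remaining nodes contribute exactly $40\Gamma$ to $\lambda\Phi(\tau)$. This proves (11).

*Step 2: the planted trees.* Let $k=\lceil\kappa/2\rceil$ and $M=\lceil q^{2/3}\rceil$. We use one coordinate $U\in\{1,\dots,k\}$, and binary coordinates $\zeta_{v,i}$ for $v\in I(\tau)$ and $i\le M$. This requires $1+(K-1)M$ coordinates, which is at most $q$ when $c_*\ge8$. The other coordinates are set to zero.

For $\sigma\in\{-1,0\}$, let $P^\sigma$ make these coordinates independent, with $U$ uniform and $\zeta_{v,i}$ Bernoulli with parameter $\pi^\sigma_v$. We always take $H=P^0$.

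Given a map $\omega:I(\tau)\times\{1,\dots,k\}\to\{1,\dots,M\}$, let $T_\omega$ be the tree that sends a point left at $v$ when $\zeta_{v,\omega(v,U)}=1$. Each split uses $2k-1\le\kappa$ cuts. The cells satisfy $P^\sigma(C_v^\omega\mid U)=w_v^\sigma$.

Let $G^\sigma_\omega$ have density $f_\omega$ with respect to $P^\sigma$, where $f_\omega=w^1_\ell/w^\sigma_\ell$ on the leaf $\ell$ of $T_\omega$. Then $G_\omega^\sigma(C^\omega_v)=w_v^1$. The tree $T_\omega$ has shape $\tau$ under both $(G_\omega^\sigma,H)$ and $(P^{-1},H)$. Its gains are

$$\begin{aligned}\Lambda_v&=w_v^1w_v(\pi_v^1-\pi_v^0)\ge g_v/2&&\text{under }(G^\sigma_\omega,H),\\ \Lambda_v&=w_v^{-1}w_v(\pi_v^{-1}-\pi_v^0)\le-g_v/2&&\text{under }(P^{-1},H),\end{aligned}\tag{12}$$

where the superscript $-1$ is the value of $\sigma$.

*Step 3: the second moment.* Telescoping along the path of a point gives

$$f_\omega-1=\sum_{v\in I(\tau)}\frac{w_v^1}{w_v^\sigma}\,\mathbb I_{C_v^\omega}\,\xi_{v,\omega(v,U)},\qquad\xi_{v,i}=\frac{(\pi_v^1-\pi_v^\sigma)(\zeta_{v,i}-\pi_v^\sigma)}{\pi_v^\sigma(1-\pi_v^\sigma)}.$$

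Under $P^\sigma$, the $\xi_{v,i}$ are independent and centered. Since $\pi^\sigma_v(1-\pi^\sigma_v)\ge(39/40)^2b_v/(2w_v)$, their variances are at most $9\theta_v^2/w_v$.

Expand $Z=\int(f_\omega-1)(f_{\omega'}-1)\,dP^\sigma$, conditioning on $U$. A term indexed by two distinct nodes vanishes. Indeed, one of the two is not an ancestor of the other, and its factor $\xi$ is independent of all the other factors.

A term indexed twice by $v$ vanishes unless $\omega(v,U)=\omega'(v,U)$. In that case it is nonnegative and at most $\{(w_v^1)^2/w^\sigma_v\}\cdot9\theta_v^2/w_v\le72\theta_v^2$. Let $S$ be the number of arguments at which $\omega$ and $\omega'$ agree. Since $N\lambda^2/k\le3\log M$,

$$0\le NZ\le\frac{72N\lambda^2}{1600\,k}\,S\le\frac S4\log M.$$

For independent uniform $\omega$ and $\omega'$, the variable $S$ is binomial, with at most $K\kappa$ trials and success probability $1/M$. Therefore

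$$\mathbb Ee^{2NZ}\le(1+M^{-1/2})^{K\kappa}\le\exp(c_*^{-1/3})\le1+704^{-2},\tag{13}$$

where the last inequality fixes $c_*$.

*Step 4: pruning.* Consider two experiments.

- In the first, $\omega$ is uniform, $G=G^{-1}_\omega$ and $\mathcal T_n=T_\omega$. For each fixed $\omega$ this is an admissible, constant, growing procedure.
- In the second, $G=P^{-1}$ and $\mathcal T_n=T_{\omega'}$, where $\omega'$ is drawn from the posterior law of $\omega$ computed as in the first experiment.

The $\chi^2$ divergence between the two laws of the sample is $\mathbb E(1+Z)^N-1$, which is at most $1$ by (13). Their total variation distance is thus at most $1/2$. The conditional law of $\mathcal T_n$ given the sample is the same in both experiments, so the same bound holds for the whole input of a pruning rule.

Let $J$ be the set of internal nodes that the rule keeps. By (2) and (12), the regret is at least $\frac14\sum_{v\notin J}g_v$ in the first experiment, and at least $\frac14\sum_{v\in J}g_v$ in the second. The two expected regrets therefore sum to at least $\Gamma/8$. Hence $R_{\rm prune}(\tau)\ge\Gamma/16$.

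*Step 5: learning.* Take $\sigma=0$ and $G=G^0_\omega$, with $\omega$ uniform. The function $\bar\psi_s(x)=\int\psi_s(x,\cdot)\,dH-\frac12$ is bounded by $\frac12$ and has $H$-mean zero. Thus

$$\mathrm{AUC}(s)-\tfrac12=\int\bar\psi_s\,(f_\omega-1)\,dH.$$

Let $L_\omega$ be the likelihood ratio of the sample with respect to the case $G=H$, and let $\mathbb E_0$ denote expectation in that case. By the Cauchy–Schwarz inequality, every algorithm satisfies

$$\mathbb E\,\mathrm{AUC}(\widehat s)-\tfrac12\le\tfrac12\Big(\mathbb E_0\big\|\mathbb E_\omega[L_\omega(f_\omega-1)]\big\|^2_{L_2(H)}\Big)^{1/2}=\tfrac12\big(\mathbb E[Z(1+Z)^N]\big)^{1/2}.$$

Since $xe^x\le e^{2x}-1$ for $x\ge0$, (13) bounds the right side by $1/(1408\sqrt N)$. By (10) and (11), this is at most $\Gamma/8$. On the other hand, (12) gives $\mathrm{AUC}(T_\omega)\ge\frac12+\Gamma/4$. Hence $R_{\rm learn}(\tau)\ge\Gamma/8$. Both lower bounds now follow from (11). □

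### A.7 Proof of Theorem 2(iii)

We give each node a private region of the feature space, and then use a hypercube argument in the style of Assouad (see Tsybakov 2009). Set

$$k=\lfloor(\kappa-3)/2\rfloor\ge\kappa/6,\qquad L=\log_2(1/w_{\min}),\qquad h_v=b_v/L.$$

In a sum over $u\prec v$, we write $u'$ for the child of $u$ on the path to $v$. We have $b_u/w_{u'}\le\log_2(w_u/w_{u'})$. This is immediate for the lighter child, and follows from $x\le\log_2(1+x)$ on $[0,1]$ for the heavier one. Therefore

$$\sum_{u\prec v}h_u/w_{u'}\le1\quad\text{for every node }v.\tag{14}$$

*The distributions.* Number the leaves from left to right. A point has three coordinates: two leaf numbers $i\le j$ and a tag. The tag is either $0$ or a pair $(r,s)\in\{1,\dots,k\}\times\{-1,1\}$, coded by an integer in $\{1,\dots,2k\}$.

For an internal node $v$, let $H_v$ draw the three coordinates independently. The leaf $i$ is drawn below $v_L$ and the leaf $j$ below $v_R$, each proportionally to the leaf weights, and $(r,s)$ is uniform. These laws have disjoint supports. Define

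$$H=\sum_vh_vH_v+\sum_\ell w_\ell\Big(1-\frac12\sum_{u\prec\ell}\frac{h_u}{w_{u'}}\Big)\delta_{(\ell,\ell,0)}.$$

This measure has total mass one, and it is nonnegative by (14).

Let $\theta_v=\frac15\sqrt{k/(Nh_v)}$. Since $b_v\ge2\rho$ and $L\le\log_2N$, we have $Nh_v\ge\kappa$, and so $\theta_v\le1/5$. For $\omega\in\{-1,1\}^{I(\tau)\times\{1,\dots,k\}}$, let $G_\omega$ have $H$-density $1+\theta_v\,s\,\omega(v,r)$ on the support of $H_v$, and $1$ elsewhere.

*The trees.* The tree $T_{\omega'}$ sends $(\ell,\ell,0)$ to the leaf $\ell$. It sends a point in the support of $H_v$ to the leaf $i$ if $s=\omega'(v,r)$, and to the leaf $j$ otherwise.

To realize this routing, consider a node whose left leaves are $l_1,\dots,l_2$ and whose right leaves are $l_2+1,\dots,l_3$. A point that reaches this node follows the first applicable instruction:

1. If $j\le l_2$, go left.
2. If $i>l_2$, go right.
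3. If $i<l_1$, go right.
4. If $j>l_3$, go left.
5. Otherwise the point lies in the private region of the node, and the tag decides.

This takes at most $4+(2k-1)\le\kappa$ cuts.

Let $o_v=k^{-1}\sum_r\omega(v,r)\omega'(v,r)$ and $d_v=h_v\theta_vo_v/2$. Under $H$, the private region of $v$ sends mass $h_v/2$ to each child. Under $G_\omega$ it sends $h_v/2+d_v$ to the left and $h_v/2-d_v$ to the right. This mass is then spread proportionally to the leaf weights. The cells of $T_{\omega'}$ therefore satisfy

$$H(C_v)=w_v,\qquad G_\omega(C_v)=w_v\Big(1+\sum_{u\prec v}\pm\frac{d_u}{w_{u'}}\Big),$$

with a plus sign when $u'=u_L$. By (14), $T_{\omega'}$ has shape $\tau$ under $(G_\omega,H)$. Substituting in (2) gives

$$\Lambda_v=w_vd_v=g_vo_v,\qquad\text{where }g_v=\frac{w_v}{10}\sqrt{\frac{kb_v}{NL}}.$$

*The coupling.* Flipping one bit $\omega(v,r)$ changes $G_\omega$ by a Kullback–Leibler divergence of

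$$\frac{h_v\theta_v}k\log\frac{1+\theta_v}{1-\theta_v}\le\frac{3h_v\theta_v^2}k=\frac3{25N}.$$

By Pinsker's inequality, the law of the sample changes by at most $1/4$ in total variation.

Draw $\omega$ uniformly, and then draw the sample from $(G_\omega,H)$. The likelihood factorizes over the bits, so the bits are independent given the sample. Let $\pi$ be the posterior probability that a given bit equals $1$. Then $\mathbb E|2\pi-1|$ is the total variation distance between the laws of the sample given the two values of that bit. By convexity, it is at most $1/4$.

Given the sample, couple each bit independently with a copy that has the same posterior law and takes the opposite value with probability $2\min(\pi,1-\pi)$. Let $\omega'$ be the vector of copies. The pairs (sample, $\omega$) and (sample, $\omega'$) have the same law. Each bit agrees with its copy with probability at most $1/4$, so $\mathbb E(1+o_v)\le1/2$.

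For each fixed $\omega$, both $\mathcal T_n=T_\omega$ and $\mathcal T_n=T_{\omega'}$ are admissible growing procedures. Let $J$ and $J'$ be the sets of internal nodes kept by a pruning rule in these two cases. They have the same law. In the first case the regret is $\frac12\sum_{v\notin J}g_v$. In the second, comparison with the root shows that it is at least

$$-\frac12\sum_{v\in J'}g_vo_v\ \ge\ \frac12\sum_{v\in J'}g_v-\frac12\sum_vg_v(1+o_v).$$

The two expected regrets sum to at least $\frac14\sum_vg_v$. Consequently,

$$R_{\rm prune}(\tau)\ge\frac18\sum_vg_v=\frac{\Phi(\tau)}{80}\sqrt{\frac k{NL}}.\qquad\square$$

## References

Agarwal, S., Graepel, T., Herbrich, R., Har-Peled, S., & Roth, D. (2005). Generalization bounds for the area under the ROC curve. *Journal of Machine Learning Research*, *6*, 393–425.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities: a nonasymptotic theory of independence*. Oxford: Oxford University Press.

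Breiman, L., Friedman, J., Olshen, R., & Stone, C. (1984). *Classification and regression trees*. Belmont: Wadsworth.

Clémençon, S., & Depecker, M. (2013). Functional bipartite ranking: a wavelet-based filtering approach. arXiv:1312.5066.

Clémençon, S., & Robbiano, S. (2011). Minimax learning rates for bipartite ranking and plug-in rules. In *Proceedings of ICML 2011*.

Clémençon, S., & Vayatis, N. (2009). Tree-based ranking methods. *IEEE Transactions on Information Theory*, *55*(9), 4316–4336.

Clémençon, S., Lugosi, G., & Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *The Annals of Statistics*, *36*(2), 844–874.

Clémençon, S., Depecker, M., & Vayatis, N. (2011). Adaptive partitioning schemes for bipartite ranking. *Machine Learning*, *83*, 31–69.

Clémençon, S., Limnios, M., & Vayatis, N. (2021). Concentration inequalities for two-sample rank processes with application to bipartite ranking. arXiv:2104.02943.

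Golea, M., Bartlett, P. L., Lee, W. S., & Mason, L. (1997). Generalization in decision trees and DNF: does size matter? In *Advances in neural information processing systems 10* (pp. 259–265).

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, *69*(2), 217–232.

Ingster, Yu. I., & Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. New York: Springer.

Mansour, Y., & McAllester, D. (2000). Generalization bounds for decision trees. In *Proceedings of COLT 2000*.

Scott, C., & Nowak, R. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, *52*(4), 1335–1353.

Tsybakov, A. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Xu, Z., Ghosh, S., & Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.
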